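# THE COST OF NESTED PARTITIONS SEARCH AT EVERY PROBABILITY OF CORRECT SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the minimax expected number of iterations needed to reach the optimum in an $M$-ary nested partition of depth $d$. Each iteration reports only a selected region. It advances correctly with probability at least $\alpha$ and backtracks correctly with probability at least $\beta$. Suppose that $\alpha$ and $\beta$ are fixed and that the selection probabilities depend only on the region examined. With $r=(1-\beta)/\alpha$, the cost is of order $d$ if $r\le1$, of order $d\ln d$ if $1<r<2$, and of order $\min\{M,\lfloor r\rfloor\}^d$ if $r\ge2$. For a common probability $P^*=\alpha=\beta$, polynomial cost is therefore possible exactly when $P^*>1/3$, and linear cost exactly when $P^*\ge1/2$. For a common probability we also determine the cost when the selections may depend on the past.

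## 1 INTRODUCTION

The *nested partitions* (NP) method (Shi and Ólafsson 2000) searches a large finite set by repeatedly comparing the subregions of a promising region with everything outside it. Ólafsson (1999) treated each comparison as a ranking-and-selection problem and applied the procedure of Rinott (1978). His analysis rests on one premise: each iteration selects the region containing the optimum with probability at least $P^*$. The search is then a random walk. For $P^*>1/2$ it reaches the optimum of a partition of depth $d$ within $d/(2P^*-1)$ iterations on average. He required $P^*\ge1/2$ for convergence and asked how $P^*$ should be chosen.

Values near and below one half matter because more simulation cannot always raise $P^*$. Rinott's procedure finds the region whose sampled points look best on average, and that region need not contain the optimum. If the right region wins 40% of the comparisons and a wrong one wins 60%, a vote over repeated comparisons only makes the error more certain.

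The same premise underlies work on noisy search. Feige et al. (1994) used a backtracking walk on a tree. Emamjomeh-Zadeh, Kempe, and Singhal (2016) and Dereniowski, Łukasiewicz, and Uznański (2025) locate a target in any graph on $n$ vertices, with a leading query cost of order $\ln n/(2P^*-1)^2$. These results require $P^*>1/2$, and their bounds diverge there. Deligkas, Mertzios, and Spirakis (2019) consider answers that point to one of several targets. Boczkowski et al. (2021) allow permanently misleading vertices placed at random. In our setting the most likely answer may be wrong at every vertex.

We find the best possible use of such selections. When their probabilities depend only on the region examined, as in Ólafsson's Markov chain, there are three conclusions.

- At $P^*=1/2$, where the walk can need $d^2$ iterations, $O(d)$ iterations suffice. The bound is uniform over $P^*\ge1/2$.
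- For fixed $P^*$ between $1/3$ and $1/2$, where the walk can need exponential time, order $d\ln d$ is necessary and sufficient. With binary partitions an iteration compares three regions, so any fixed advantage over blind guessing is enough.
- For $P^*\le1/3$ the cost is exponential, and we find its base.

We allow different probabilities $\alpha$ and $\beta$ for advancing and backtracking. Two special cases follow from standard methods (Feige et al. 1994): linear cost for fixed $\alpha+\beta>1$, and cost $O(d\ln d)$ by voting when $\alpha>1/2$. We know of no earlier treatment of the boundary $\alpha+\beta=1$ or of the threshold $2\alpha+\beta=1$. All our results count iterations, not simulation replications. The lower bounds concern procedures that observe only which region is selected.

Section 2 gives the model and two algorithms. Section 3 proves matching upper and lower bounds and derives a stopping rule. Section 4 concludes.

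## 2 ALGORITHM DEVELOPMENT

We wish to find the unique minimizer $\theta_{opt}$ of a function on a finite set $\Theta$. Write $\sigma_{opt}=\{\theta_{opt}\}$.

### 2.1 The Selection Model

**Definition 1** *The set $\Theta$ is the region of depth zero. Each region of depth less than $d$ is divided into $M\ge2$ subregions, and the regions of depth $d\ge2$ are singletons. A region is* correct *if it contains $\theta_{opt}$. The* surrounding region *of $\sigma$ is $\Theta\setminus\sigma$.*

An *iteration at $\sigma$* returns a subregion of $\sigma$ or its surrounding region. At $\Theta$ it returns a subregion. At a singleton it returns the singleton or its surrounding region.

**Assumption 1** *Given the past, an iteration at a correct region returns the region containing $\theta_{opt}$ with probability at least $\alpha>0$. An iteration at any other region returns the surrounding region with probability at least $\beta\ge0$.* □

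**Assumption 2** *Given the past, the outcome of an iteration at $\sigma$ has a distribution that depends only on $\sigma$.* □

These distributions are unknown and may differ from region to region. Assumption 2 holds whenever a fixed selection rule is applied to fresh samples.

**Definition 2** *A* procedure *knows $\alpha$ and $\beta$ and chooses the region for each iteration from the earlier outcomes, possibly at random. Let $T_1$ be the index of its first iteration at $\sigma_{opt}$. Let $\tau$ be the infimum over procedures of the worst-case value of $E[T_1]$ under Assumptions 1 and 2. Let $\bar\tau\ge\tau$ be the same quantity under Assumption 1 alone.*

Put

$$r=\frac{1-\beta}{\alpha},\qquad \varepsilon=\max\{0,1-\alpha-\beta\},\qquad J=(\alpha-\varepsilon)\ln\frac{\alpha}{\varepsilon},$$

with $J=\infty$ if $\varepsilon=0$. Thus $r\le1$ means $\varepsilon=0$, and $r<2$ means $\varepsilon<\alpha$. If $\alpha+\beta>1$, the algorithms first lower $\beta$ to $1-\alpha$. We may therefore take $\alpha+\beta+\varepsilon=1$ in describing them.

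### 2.2 Screening

Suppose $r<2$, that is, $2\alpha+\beta>1$. If two subregions are each returned with probability at least $\alpha$, the surrounding region is returned with probability less than $\beta$. This proves that the current region is correct. So whenever the search must branch, it can discard all its other branches. The idea resembles the limited backtracking of Even, Itai, and Shamir (1976) for 2-satisfiability.

#### 2.2.1 Algorithm NP/Screen

The parameters are a sample size $n$ and a tolerance $0<s\le(\alpha-\varepsilon)/3$.

**Step 1.** Let $S=\{\Theta\}$.

**Step 2.** Make $n$ iterations at each $\sigma\in S$. *Retain* a subregion if its relative frequency exceeds $\alpha-s$. Retain the surrounding region if its frequency exceeds $\beta-s$.

**Step 3.** If some $\sigma\in S$ did not retain its surrounding region, replace $S$ by the retained subregions of one such $\sigma$. Otherwise replace $S$ by all retained subregions.

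**Step 4.** If $S$ is empty, stop. If it consists of singletons, make one iteration at each and stop. Otherwise go to Step 2.

### 2.3 Probing

Screening needs order $\ln d$ iterations at each depth. To use fewer we must tolerate wrong turns. When $\alpha+\beta=1$, however, the regions below a wrong turn can behave exactly like correct ones.

The remedy is that a correct region where a wrong turn is likely rarely returns its surrounding region, and so can be recognized as correct. The next algorithm uses such regions as checkpoints. It learns their spacing by doubling and halving.

Let $R=\lceil6/\alpha\rceil$ and $t=\alpha^2/200$, and let $m$ be an integer parameter. A *probe of size $\ell$* iterates at its current region until $Rm$ outcomes have been subregions. If one subregion accounts for more than $(R-1)m$ of them, the probe moves there and repeats. Otherwise it *halts* at its current region. A probe is abandoned after $R^2m\ell$ iterations. If it arrives at a singleton, it makes one iteration there and ends.

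#### 2.3.1 Algorithm NP/Probe

The algorithm keeps a last-in, first-out stack of *tasks* $(\sigma,\ell)$. We call $\ell$ the size of the task.

**Step 1.** Push $(\Theta,1)$.

**Step 2.** Pop the top task $(\sigma,\ell)$ and make $m\ell$ iterations at $\sigma$. The task *passes* if $\sigma=\Theta$ or the surrounding region has frequency at most $\beta-t/\sqrt\ell$. If it does not pass, repeat Step 2.

**Step 3.** Push $(\sigma,2\ell)$.

**Step 4.** Start a probe of size $\ell$ at each subregion whose frequency in Step 2 exceeded $\alpha/2$. For each probe that halts, say at $\sigma'$, push $(\sigma',\lceil\ell/2\rceil)$. Go to Step 2.

## 3 CONVERGENCE ANALYSIS

Unless stated otherwise, $C$ denotes a constant depending only on a positive lower bound for $\alpha$, and $\asymp$ denotes equality up to such constants.

**Theorem 1** *Let Assumption 1 hold with $r<2$, and let $0<\delta<1$. Take $s=(\alpha-\varepsilon)/3$ and $n=\lceil s^{-2}\ln(2d/(\alpha\delta))\rceil$. Then NP/Screen always has $|S|<1/(\alpha-s)$, and it visits $\sigma_{opt}$ with probability at least $1-\delta$. Consequently*

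$$\bar\tau\le \frac{C\,d\ln d}{(\alpha-\varepsilon)^2}. \tag{1}$$

**Proof:** A region retains fewer than $1/(\alpha-s)<2/\alpha$ subregions. Since $2(\alpha-s)+(\beta-s)\ge1$, a region that retains its surrounding region retains at most one subregion. This bounds $|S|$.

By Hoeffding's inequality, an examined region fails to retain the outcome containing $\theta_{opt}$ with probability at most $e^{-2ns^2}$. At most $2d/\alpha$ regions are examined, so with probability at least $1-\delta$ no such failure occurs. In that case only the correct member of $S$ can fail to retain its surrounding region, and Step 3 always keeps the correct subregion. Restarting repeatedly with $\delta=1/2$ gives (1). □

We next remove the logarithm at the boundary $\varepsilon=0$.

**Theorem 2** *Let Assumptions 1 and 2 hold with $\varepsilon\le t^2$. Take*

$$m=m_0+\left\lceil\frac{2\ln d}{\ln(1/\varepsilon)}\right\rceil,$$

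*where $m_0$ is a sufficiently large constant depending only on a lower bound for $\alpha$, and the second term is zero if $\varepsilon=0$. Then NP/Probe satisfies $E[T_1]\le Cmd$.*

**Proof:** We show that few tasks behave atypically, and then charge all but $O(d)$ of the total task size to those tasks.

Identify the correct regions with their depths $0,\dots,d$. Let $g(\sigma)$ be $\beta$ minus the probability that $\sigma$ returns its surrounding region. Then $g(\sigma)\le0$ for incorrect $\sigma$.

For $i<d$, let $w_i$ be the probability that $i$ returns a wrong subregion. Let $h_i$ be the probability that a probe at $i$, with no time limit, fails to move to $i+1$. Such a failure means that at least $m$ of its $Rm$ subregion outcomes are wrong. Hence

$$g(i)\ge w_i-\varepsilon,\qquad h_i\le\binom{Rm}{m}\Big(\frac{w_i}{\alpha}\Big)^m\le\Big(\frac{w_i}{10t}\Big)^m. \tag{2}$$

Put $H(i,j)=h_{i+1}+\dots+h_j$, $\kappa=1/(300R)$, and $\Lambda=\ln(1/\kappa)$. Let $\rho(i)$ be the least $j\ge1$ such that $i+j=d$ or $H(i,i+j)\ge\Lambda$.

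Call a processed task $(\sigma,\ell)$ *regular* if the following hold.

(a) The frequency of the surrounding region in Step 2 is within $t/(10\sqrt\ell)$ of its probability.

(b) If $\sigma=i$ is correct and a probe halts at a correct region $j$, then $H(i,j)\ge\kappa$.

(c) If $\sigma=i$ is correct, the task passes, and $\ell\ge\rho(i)$, then some probe visits $\sigma_{opt}$ or halts at a correct region $j$ with $g(j)\ge2t/\sqrt\ell$.

*Irregular tasks are rare.* Condition on everything before the task. Property (a) fails with probability at most $2e^{-mt^2/50}$. Only the probe started at $i+1$ can halt at a correct region. So (b) fails with probability at most the sum of those $h_j$ with $H(i,j)<\kappa$, which is less than $\kappa$.

For (c), the region $i+1$ receives a probe except with probability $e^{-m\alpha^2/2}$. Follow that probe until it first fails to advance correctly or has dealt with $i+\rho(i)$. Four things can go wrong.

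1. It exceeds its time limit. It needs at most $Rm\ell$ subregion outcomes, each obtained with probability at least $\alpha$. By Chernoff's bound this event has probability at most $e^{-m}$.
2. It advances past all of $i+1,\dots,i+\rho(i)$, and $i+\rho(i)<d$. This has probability at most $e^{-\Lambda}=\kappa$.
3. Its first failure is a wrong move rather than a halt. Then, after the $m$-th wrong outcome at that region, at least $(R-2)m$ subregion outcomes remain and fewer than $m$ of them are right. Since $(R-2)\alpha\ge4$, the probability of this given a failure is at most $e^{-m}$.
4. It halts at some $j$ with $w_j<\max\{2\varepsilon,4t/\sqrt\ell\}$. By (2), $\varepsilon\le t^2$, and the choice of $m$, this has probability at most
$$d(\sqrt\varepsilon/5)^m+\ell(0.4/\sqrt\ell)^m\le 5^{-m}+0.4^m.$$

If none occurs, the probe visits $\sigma_{opt}$ or halts with $g(j)\ge w_j/2\ge2t/\sqrt\ell$. For large $m_0$, each task is therefore irregular with conditional probability at most $3\kappa=1/(100R)$.

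*The total size is controlled by the irregular tasks.* Fix $N$. Consider the tasks processed up to and including the first that visits $\sigma_{opt}$, but at most $N$ tasks. Let $W$ be their total size, $W_p$ the total size of those that pass, and $Z$ the total size of those that are irregular. A passing task of size $\ell$ creates tasks of total size at most $R\ell$, so

$$W\le1+RW_p. \tag{3}$$

A *run* is a sequence $(\sigma,\ell),(\sigma,2\ell),\dots$ of processed tasks whose first member was created in Step 1 or Step 4. It is *closed* if its last task did not pass, and *open* otherwise. The passing tasks of a run have total size at most twice that of the last one to pass.

Suppose $\sigma\ne\Theta$ and $(\sigma,\ell)$ is regular and passes. Then $g(\sigma)\ge0.9t/\sqrt\ell$. Thus $\sigma$ is correct, and a regular task $(\sigma,2\ell)$ also passes. In a closed run with at least one pass, one of the last two tasks is therefore irregular. Closed runs contribute at most $2Z$ to $W_p$.

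By the stack discipline, the open runs have strictly nested regions $\Theta=\sigma_1\supset\sigma_2\supset\cdots$, at most $d$ in number. Open run $k+1$ was created by the last task $(\sigma_k,\ell_k)$ of open run $k$. If run $k$ has only one task, then $\ell_k\le1+\ell_{k-1}/2$, with $\ell_0=0$. Hence

$$\sum_k\ell_k\le2d+2{\sum_k}'\ell_k, \tag{4}$$

where the prime restricts the sum to open runs with at least two tasks. Assign each of these runs to the first case below that applies.

*Case 1: one of its last two tasks is irregular.* These runs contribute at most $2Z$ to the primed sum. In the remaining cases $\sigma_k$ is correct.

*Case 2: $\ell_k/2\ge\rho(\sigma_k)$.* The task $(\sigma_k,\ell_k/2)$ did not visit $\sigma_{opt}$, because a later task was processed. By (c), it created a run at a region $j$ with $g(j)\ge2t/\sqrt{\ell_k/2}$. That run was closed before $(\sigma_k,\ell_k)$ was processed. Its closing task has size $\ell'\ge\ell_k/4$, and it is irregular because $g(j)\ge\sqrt2\,t/\sqrt{\ell'}$. Different $k$ give different closing tasks, so the contribution is at most $4Z$.

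*Case 3: $\sigma_{k+1}$ exists and is incorrect.* The first task of run $k+1$ passed, so it is irregular. Its size is at least $\ell_k/2$. The contribution is at most $2Z$.

*Case 4: all other runs.* Here $\ell_k<2\rho(\sigma_k)$. By (b), any two such runs $k<k'$ have $H(\sigma_k,\sigma_{k'})\ge\kappa$. If a depth $y$ satisfies $\sigma_k<y\le\sigma_k+\rho(\sigma_k)$, then $H(\sigma_k,y-1)<\Lambda$. So each $y$ satisfies this for at most $1+\Lambda/\kappa$ of these runs. Summing over $y$, their contribution is at most $2d(1+\Lambda/\kappa)$.

With (4), these bounds give $W_p\le34Z+Cd$. By (3), $W\le34RZ+Cd$. The size of a task is known before it is processed, so $E[Z]\le E[W]/(100R)$. Since $W\le2^N$, we may rearrange to get $E[W]\le Cd$. A task of size $\ell$ uses at most $Cm\ell$ iterations. Letting $N\to\infty$ proves the theorem. □

We can now state the main result.

**Theorem 3** *Let $d$ exceed a sufficiently large absolute constant.*

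*(i) If $\varepsilon=0$ or $0<\varepsilon\le\alpha-1/d$, then*

$$\tau\asymp d+\frac{d\ln d}{J}. \tag{5}$$

*(ii) If $r\ge2$, then $\tau$ and $\bar\tau$ are both of order $\min\{M,\lfloor r\rfloor\}^d$, with constants depending on $\alpha$ and $\beta$.*

**Proof:** *Upper bound in (i).* If $\varepsilon\le t^2$, use Theorem 2 and $J\le\ln(1/\varepsilon)$. Otherwise use (1) and $J\le(\alpha-\varepsilon)^2/\varepsilon\le(\alpha-\varepsilon)^2/t^2$.

*Lower bound in (i).* First let every outcome be right, and let $\theta_{opt}$ be uniform on the leaves of a fixed binary subtree. Each iteration has at most three possible outcomes. Hence $P(T_1\le n)\le3^n2^{-d}$, and $\tau\ge d/4$ for large $d$.

Now let $\varepsilon>0$, $\lambda=\alpha/\varepsilon$, and $K=\min\{M,\lfloor1/\alpha\rfloor\}$. Construct a random instance as follows.

- The region $\Theta$ returns each of $K$ fixed subregions with probability $1/K$. Mark a complete binary subtree rooted at each of them.
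- Each marked nonsingleton region independently *prefers* one of its two marked subregions, chosen by a fair coin. It returns that subregion with probability $\alpha$, the other with probability $\varepsilon$, and the surrounding region with probability $\beta$.
- Marked singletons return the surrounding region with probability $\beta$. Unmarked regions other than $\Theta$ always return it.

Following the preferences gives one leaf in each of the $K$ subtrees. Let $\theta_{opt}$ be uniform among these leaves. Every realization satisfies both assumptions, and the choice among the $K$ leaves is independent of all outcomes.

At a marked region, let $D$ be the number of outcomes for its first marked subregion minus the number for its second. Given the data, the preferences are independent with odds $\lambda^D$. Fix $0<\eta\le1/2$. Call a region *settled* once $|D|$ has reached

$$k=\left\lceil\frac{(1-\eta)\ln d}{\ln\lambda}\right\rceil.$$

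At an unsettled region, either preference has posterior probability at most $(1+d^{\eta-1})^{-1}$.

Suppose $P(T_1\le n)\ge\pi$ with $n\le d^4$. In any one subtree, the probability of visiting its preferred leaf by time $n$, while at least $\eta d$ of its marked ancestors are unsettled, is at most

$$n(1+d^{\eta-1})^{-\eta d}=o(1).$$

The $K$ preferred leaves are visited with average probability at least $\pi$. So the expected number of settled regions at time $n$ is at least $(\pi-o(1))K(1-\eta)d$.

Freeze each $D$ at settlement or at time $n$, whichever comes first, and orient it toward the preferred subregion. An iteration adds at most $\alpha-\varepsilon$ to the expected sum of these oriented values. Given the data at its freezing time, an oriented value has mean

$$|D|\,\frac{\lambda^{|D|}-1}{\lambda^{|D|}+1}.$$

This is nonnegative, and it equals $(1-o(1))k$ at a settled region. Therefore

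$$n\ge(\pi-o(1))\,K(1-\eta)^2\,\frac{d\ln d}{J}, \tag{6}$$

where the $o(1)$ term depends only on $d$ and $\eta$. Apply (6) with $n=\lfloor2E[T_1]\rfloor$ and $\pi=\eta=1/2$. If this $n$ exceeds $d^4$, the desired bound holds anyway, since $J\ge(\alpha-\varepsilon)^2\ge d^{-2}$.

*Lower bound in (ii).* Let $b=\min\{M,\lfloor r\rfloor\}$, and fix a $b$-ary subtree. The root returns its $b$ subregions uniformly. Other nonsingletons of the subtree return each of their $b$ subregions with probability $\alpha$, and the surrounding region with probability $1-b\alpha\ge\beta$. Its singletons return the surrounding region with probability $\beta$, and regions outside it always do. These distributions are admissible for each of the $b^d$ leaves as optimum. Hence $\tau\ge b^d/2$.

*Upper bound in (ii).* If $b=M$, enumerate $\Theta$. Otherwise choose $0<s\le\alpha/2$ with $(b+1)(\alpha-s)+\beta-s>1$. Proceed as in NP/Screen, but always keep every retained subregion. At depth $j$, use $O(d-j)$ iterations per region, enough to retain the outcome containing $\theta_{opt}$ except with probability $2^{j-d-1}$. The optimum is then visited with probability at least $1/2$.

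An incorrect region that retains its surrounding region retains at most $b$ subregions. The expected number $x_j$ of incorrect regions kept at depth $j$ thus satisfies

$$x_{j+1}\le(b+2^{j-d}/\alpha)\,x_j+2/\alpha.$$

Since $b\ge2$, this gives $x_j=O(b^j)$. The expected cost is $O\big(\sum_{j\le d} b^j(d-j+1)\big)=O(b^d)$. Repeating the search completes the proof. □

In the middle range we can also find the leading constant.

**Theorem 4** *Fix $M$, $\alpha$, and $\beta$ with $1<r<2$, and let $K=\min\{M,\lfloor1/\alpha\rfloor\}$. Consider the requirement that $P(T_1\le A\,d\ln d)\to1$ as $d\to\infty$, uniformly over instances satisfying Assumptions 1 and 2. It can be met if $A>K/J$, and it cannot be met if $A<K/J$.*

**Proof:** The second claim follows from (6) with $\pi\to1$ and $\eta$ small.

For the first, fix $0<s\le(\alpha-\varepsilon)/10$ so small that $\alpha-s\ge1/(\lfloor1/\alpha\rfloor+1)$. Then NP/Screen holds at most $K$ regions. Put

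$$B=\lceil\ln d\rceil,\qquad k=\left\lceil\frac{\ln(d\ln d)}{\ln(\alpha/(\varepsilon+6s))}\right\rceil,\qquad N=\left\lceil\frac{k}{\alpha-\varepsilon-9s}\right\rceil.$$

A *short test* at a region consists of $\lceil(\ln d)^{1/2}\rceil$ iterations, and a *long test* of $\lceil(\ln d)^{3/2}\rceil$. A test is *accurate* if every frequency differs from its probability by less than $s$. A *race* iterates, at most $N$ times, until one subregion has been returned $k$ more times than all other subregions together.

The procedure works in epochs. The first starts at $\Theta$, and each later one starts where the previous one ended. An epoch runs two searches from its starting region.

The *fast search* runs NP/Screen with short tests for $B$ levels. After that it advances level by level, treating each of its regions as follows.

1. Make a short test. If the surrounding region has frequency at least $\beta-5s$, run a race and move to its winner.
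2. If that frequency is lower, or the race has no winner, make a long test. If the surrounding region now has frequency below $\beta-3s$, end the epoch here. Otherwise move to the subregion with frequency above $\alpha-s$. There is at most one; if there is none, drop the region.

The *slow search* runs NP/Screen with long tests. It gets one iteration for every $B$ of the fast search, and continues alone if the fast search finishes. It ends the epoch at any region that does not retain its surrounding region and that the fast search has not reached. Both searches visit the singletons they reach. For large $d$, the slow search never overtakes a running fast search.

Write $u$ for the probability that a region returns its surrounding region. We exclude two events. The first is an inaccurate long test among the first $d^2$ iterations, which has probability $o(1)$. Without it, every epoch ends at a deeper correct region, and each correct region is raced at most once. The second is a wrong winner at a correct region with $u\ge\beta-6s$. By the gambler's ruin bound, its probability is at most $d((\varepsilon+6s)/\alpha)^k=o(1)$.

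Call an epoch *lost* if the fast search ceases to hold a correct region. Call a correct region a *gate* if it is $\Theta$ or has $u<\beta-2s$, and a *strong gate* if $u<\beta-6s$. The fast search ends epochs only at gates. A lost epoch ends no later than the next gate after the loss.

Call a depth *unlucky* if an inaccurate short test is made there while the fast search still holds a correct region. There are at most $2K$ such tests at each depth. So a depth is unlucky with probability at most $\xi$, where $\xi$ tends to zero faster than every power of $1/\ln d$. A loss occurs only at an unlucky depth, either in the first $B$ levels of an epoch or at a strong gate.

Suppose the step from depth $y$ to $y+1$ belongs to an epoch lost at depth $f$.

- If $f>y$, then either $f<y+B$, or the first strong gate of depth at least $y+B$ is unlucky. An accurate test at that gate would have ended the epoch.
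- If $f\le y$, let $z$ be the depth of the last gate at or before $y$. The epoch containing the step from $z$ to $z+1$ is lost at a depth in $[z,y]$. There is no gate in $(z,y]$, so some depth in $[z,z+B]$ is unlucky.

In both cases one of $O(B)$ depths, determined by $y$ and the instance, is unlucky. Lost epochs therefore cover $O(dB\xi)$ levels in expectation. They cost $O(B(\ln d)^{3/2})$ iterations per level, for an expected total of $o(d)$.

It remains to count the long tests of the fast search in the other epochs. At most $K+1$ per epoch end the epoch or drop a region, and there are at most $d/B+1$ such epochs. These tests cost $o(d\ln d)$. Any other long test is made at a region with $u\ge\beta-4s$ that has a subregion of probability at least $\alpha-2s$. That subregion's lead in a race has drift at least $\alpha-\varepsilon-8s$. So such a region triggers a long test with probability at most $\xi+e^{-Ns^2/2}$, and these tests cost $o(d)$ in expectation.

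By Markov's inequality, $T_1\le(1+o(1))KNd$ with probability $1-o(1)$. Finally, the limit of $N/\ln d$ tends to $1/J$ as $s\to0$. □

From now on let $\alpha=\beta=P^*$, so that $r=(1-P^*)/P^*$. The next theorem shows that Assumption 2 is essential for linear cost at one half. Without it, the factor $1/(2P^*-1)$ in the random walk bound can still be replaced by its logarithm.

**Theorem 5** *For all sufficiently large $d$, with absolute constants,*

$$\bar\tau\asymp\begin{cases}d\ln d/(3P^*-1)^2,& 1/3+1/d\le P^*\le1/2,\\[2pt] d\ln\big(2+\min\{d,\,1/(2P^*-1)\}\big),&P^*>1/2.\end{cases}$$

**Proof:** Write $p=P^*$ and $\gamma=2p-1$.

*Upper bounds.* The first is (1). For the second, let $L=\lceil\gamma^{-2}\rceil$. If $L\ge d$, use (1) with $\alpha=\beta=1/2$. Otherwise walk on the regions of depths $0,L,2L,\dots,d$.

A vote on whether $O(L)$ iterations return the surrounding region decides if a region is correct, with error probability at most $1/16$. At each step, test the current region and move up if it fails. If it passes, run NP/Screen from it to the next listed depth, with $\alpha=\beta=1/2$ and $\delta=1/16$. Test the at most two resulting regions, and move to one that passes. Stay in place if no move is available.

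A step costs $O(L\ln(2+L))$ iterations and moves toward $\sigma_{opt}$ with probability at least $3/4$. The expected number of steps is thus at most $2\lceil d/L\rceil$.

*Lower bound for $p\ge1/2$.* Now let $L=\min\{d-1,\lfloor1/\gamma\rfloor\}$, with $L=d-1$ if $\gamma=0$. Since $\bar\tau\ge d/4$, we may assume that $L$ is large. Put $a=L^{-2/3}$, so that $\gamma\le a$.

Mark a binary subtree, and let $\theta_{opt}$ be uniform on its leaves. The root, all singletons, and all unmarked regions always give the right outcome.

For the other regions, consider the following *outcome process*. The region has a preferred marked subregion. It starts in a deceptive state with probability $a$, and in an honest state otherwise.

- When honest, it returns the preferred subregion with probability $p$ and the surrounding region otherwise.
- When deceptive, it returns the preferred subregion with probability $p$, and then becomes honest for good. It returns the other marked subregion with probability $p(1-p)$, and the surrounding region with probability $(1-p)^2$.

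Let $\mu$ be the law of the outcomes when the preference is a fair coin. Consider a history of length $v$ in which no subregion other than $A$ has appeared. Let $x$ be its likelihood for an honest region preferring $A$. For an initially deceptive region, its likelihood is at most $x$ if $A$ is preferred, and is $(1-p)^vx$ otherwise. It follows that either preference has posterior probability at most

$$(1+a3^{-v})^{-1}. \tag{7}$$

It also follows that the posterior probability of being in the deceptive state is at most $2a$. It is zero once both subregions have appeared. So under $\mu$ the surrounding region always has conditional probability in $[1-p-a,\,1-p]$.

Define $\nu$ by raising this conditional probability to $p$, taking the mass from the more likely subregion. The mass moved is at most $2a$, and both affected probabilities are at least $1/4$. The relative entropy of $\nu$ from $\mu$ is therefore $O(a^2)$ per iteration.

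In our instance, correct regions follow the outcome process and prefer their correct subregion. Incorrect regions follow $\nu$. Different regions act independently. Assumption 1 holds.

Let $U_j$ be the first iteration at or inside the correct region $\sigma$ of depth $j$, where $1\le j\le d-L$. Put $n=\lfloor L\ln L/40\rfloor$. We claim that

$$P(U_{j+L}-U_j\ge n)\ge1/2. \tag{8}$$

Condition on $\sigma$ and the history before iteration $U_j$. Then $\theta_{opt}$ is uniform on the marked leaves of $\sigma$, and no region inside $\sigma$ has been examined. Making every singleton return its surrounding region does not change $U_{j+L}$. Replacing $\nu$ by $\mu$ inside $\sigma$ changes probabilities over the next $n$ iterations by $O(a\sqrt n)=o(1)$, by Pinsker's inequality.

After these changes the marked regions inside $\sigma$ have independent preferences, which determine the optimum and remain independent given the data. In $n$ iterations, at most $L/4$ regions are examined more than $(\ln L)/10$ times. The expected number of regions showing both subregions is at most $na=o(L)$, so that number stays below $L/4$ with probability $1-o(1)$.

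While it does, (7) shows that any region of depth $j+L$ is correct with posterior probability at most $(1+L^{-0.8})^{-L/2}$. A union bound over the $n$ iterations proves (8). Summing (8) over $j=1,1+L,\dots$ shows that $E[T_1]$ is at least a constant times $d\ln L$.

*Lower bound for $p<1/2$.* For $p\ge0.4$, use the instance with $p=1/2$. For $p<0.4$, use (5) and $J\le5(3p-1)^2$. □

Table 1 compares these results with the walk of Ólafsson (1999). For the lower bounds on that walk, fix a decoy point in a different subregion of $\Theta$ from the optimum. Let each iteration point to the optimum with probability $P^*$ and to the decoy otherwise. The walk is then a simple random walk started in the middle of a path of length $2d$.

Table 1: Order of the worst-case expected time to reach the optimum. In the last two rows $P^*$ is fixed.

| $P^*$ | Random walk | $\tau$ | $\bar\tau$ |
|---|---|---|---|
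| above $1/2$ | at most $d/(2P^*-1)$ | $d$ | $d\ln(2+\min\{d,1/(2P^*-1)\})$ |
| $1/2$ | at least $d^2$ | $d$ | $d\ln d$ |
| between $1/3$ and $1/2$ | exponential | $d\ln d$ | $d\ln d$ |
| at most $1/3$ | exponential | $\min\{M,\lfloor1/P^*\rfloor-1\}^d$ | same as $\tau$ |

Visiting the optimum is useful only if we can also stop and report it. The last theorem does this with a knockout tournament whose later rounds are more accurate, a device used by Feige et al. (1994).

**Theorem 6** *Let Assumptions 1 and 2 hold with $\alpha=\beta=P^*>1/3$, and let $0<\delta<1$. There is a procedure that stops within $C_\delta(d+d\ln d/J)$ iterations and reports at most two points, which include $\theta_{opt}$ with probability at least $1-\delta$. Here $C_\delta$ depends only on $\delta$. If $P^*\le1/2$, no procedure reporting one point succeeds with probability above $1/2$ on every instance.*

**Proof:** We may lower $P^*$ to $1/2$ if it is larger. If $\varepsilon>t^2$, use Theorem 1. There $\alpha-s=1/3$, so $|S|\le2$.

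Otherwise $P^*>0.49$. Run NP/Probe for $2/\delta$ times the bound in Theorem 2. The singletons visited include $\sigma_{opt}$ with probability at least $1-\delta/2$.

Reduce this list in rounds. In round $k$, form as many disjoint triples as possible. For each triple, take the deepest region containing at least two of its points. At this region the three points belong to three different outcomes. Make $\lceil C(k+\ln(1/\delta))\rceil$ iterations there, and discard a point whose outcome is the least frequent of the three.

The optimum is discarded only if its outcome has frequency at most $1/3$. By Hoeffding's inequality, for large $C$ this has total probability at most $\delta/2$ over all rounds. Each round leaves at most four fifths of the list, so the total cost is at most $C_\delta$ times the initial length.

For the last claim, fix two points and let each iteration point to one of them according to a fair coin. Either point can be the optimum, and the outcomes do not distinguish them. □

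The two remaining points can be compared by simulating them directly, for example with Rinott's procedure under its usual normality and indifference-zone assumptions.

## 4 SUMMARY

When selection probabilities depend only on the region examined, the ratio $r=(1-\beta)/\alpha$ determines the order of the cost of nested partitions search for fixed $\alpha$ and $\beta$. The cost is linear in the depth for $r\le1$ and of order $d\ln d$ for $1<r<2$. Beyond that it is exponential with base $\min\{M,\lfloor r\rfloor\}$. For a common selection probability, one half is thus the threshold for linear cost, and one third is the threshold for polynomial cost.

The constants in our analysis of NP/Probe are very large, and we have made no numerical tests. A practical version of that algorithm and the best constant in the linear range remain open.
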